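# Learning Optimal Auctions as Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who designs an auction from past bids needs to know how much data is enough. For $n$ independent bidders, Guo, Huang and Zhang (2019) answered this question up to logarithmic factors, and those factors have remained. We remove them by treating the revenue of a learned auction as a quadrature rule whose nodes are unobserved quantile levels, a view borrowed from recent work on conformal prediction. Regret is then controlled by one function of Dirichlet spacings, whose law does not depend on the bidders. With $L=\log(1/\delta)$, the sample complexity of a single-item auction is $\Theta((n+L)/\epsilon^2)$ for values in $[0,1]$, $\Theta(H(n+L)/\epsilon^2)$ for values in $[1,H]$, and $\Theta((n+L)/\epsilon^3)$ for regular values. The upper bounds extend to all downward-closed environments. For the monotone hazard rate family, including its discrete members, and for small $\epsilon$, the answer is $\Theta((n/\log^2 n+L)/\epsilon^2)$, which is sublinear in the number of bidders.

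## 1. Introduction

Reserve prices and allocation rules are routinely fitted to historical data. When the bidders' value distributions are known, Myerson (1981) tells the seller which auction to run. When only samples are available, the choice becomes a learning problem (Cole & Roughgarden, 2014). How many samples guarantee, with probability $1-\delta$, an auction within $\epsilon$ of optimal?

The best known bounds are due to Guo, Huang and Zhang (2019). They surround every quantile of every bidder with a confidence interval and optimize against the lower endpoints. Simultaneous intervals are expensive, and the resulting upper bounds exceed the lower bounds by at least two logarithmic factors. Those authors ask for a sharper, quantile-dependent concentration inequality as a way of reducing the gap.

In this paper we close the gap without requiring simultaneous intervals. Our starting point is the analysis of conformal prediction by Snell and Griffiths (2025). They write an expected loss as the integral of a quantile function evaluated at unknown levels, eliminate the function by a worst-case monotonicity argument, and leave the levels random. We carry out the same steps for an auction. Each bidder then contributes a random amount to the regret, and these amounts are independent with exponential tails. Only their sum has to be small.

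Table 1 shows the outcome. For bounded values, the optimal rate is attained by the ordinary empirical Myerson auction. For unbounded values it suffices to cap prices at a level chosen from the data.

| Values | Previous lower bound | Previous upper bound | This paper (tight) |
|---|---|---|---|
| $[0,1]$, additive error | $n\epsilon^{-2}$ | $n\epsilon^{-2}\log\frac n\epsilon\log\frac n{\epsilon\delta}$ | $(n+L)\epsilon^{-2}$ |
| $[1,H]$ | $nH\epsilon^{-2}$ | $nH\epsilon^{-2}\log\frac{nH}\epsilon\log\frac{nH}{\epsilon\delta}$ | $H(n+L)\epsilon^{-2}$ |
| Regular | $n\epsilon^{-3}$ | $n\epsilon^{-3}\log\frac n\epsilon\log\frac n{\epsilon\delta}$ | $(n+L)\epsilon^{-3}$ |
| MHR | $\tilde\Omega(n\epsilon^{-2})$ | $n\epsilon^{-2}\log\frac1\epsilon\log\frac n\epsilon\log\frac n{\epsilon\delta}$ | $\left(\frac n{\log^2n}+L\right)\epsilon^{-2}$ |

*Table 1. Single-item sample complexity up to universal constants. Previous bounds are from Guo et al. (2019). Theorem 5.1 gives the parameter ranges.*

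## 2. Background

### 2.1 Learning Auctions from Samples

Bidder $i\in\{1,\dots,n\}$ has a value $v_i\ge0$, drawn independently from $D_i$. The feasible allocations form a downward-closed set $\mathcal X\subseteq\{0,1\}^n$ that contains every singleton. Its *rank* $k$ is the largest number of winners. A single-item auction has $k=1$.

**Truthful auctions.** A *half-line* is a set $[p,\infty)$, $(p,\infty)$ or $\emptyset$. The *price* of a nonempty half-line is its left endpoint $p$. In a deterministic truthful auction $M$, bidder $i$ wins when $v_i$ lies in a half-line $A_i(v_{-i})$, her *winning set*, and then pays its price. Put $R_i(A)=p\,D_i(A)$ and $R_i(\emptyset)=0$. Then
$$\mathrm{Rev}(M)=\sum_i E\,R_i(A_i(v_{-i})).\tag{1}$$
Let $\mathrm{OPT}$ be the supremum of (1). Randomization and Bayesian incentive compatibility do not increase it (Myerson, 1981). Let $\mathrm{OPT}_h$ be the supremum over auctions whose prices never exceed $h$. If all values are at most $H$, then $\mathrm{OPT}_H=\mathrm{OPT}$.

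**Families of distributions.** For one bidder with value $V$, write
$$q(v)=\Pr(V\ge v),\qquad \bar q(v)=\Pr(V>v),\qquad K(t)=\sup\{v:q(v)\ge t\}.$$
The distribution is *regular* if $tK(t)$ is concave on $(0,1)$. It has *monotone hazard rate* (MHR) if $\Lambda=-\log\bar q$ satisfies $\Lambda(0)=0$ and one of the following holds:

- $\Lambda$ is convex on $[0,\infty)$;
- $V$ is integer-valued and $\Lambda$ is convex on $\{0,1,2,\dots\}$.

We call $[0,\infty)$ or $\{0,1,2,\dots\}$, respectively, the *grid* of the distribution.

**Sample complexity.** A learner sees $N$ independent value profiles and returns a truthful auction $M$. Its regret is $\mathrm{OPT}-\mathrm{Rev}(M)$. The sample complexity of a family is the least $N$ for which some learner has regret at most $\epsilon\,\mathrm{OPT}$, with probability at least $1-\delta$, on every member. For values in $[0,1]$, the target is regret at most $\epsilon$.

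### 2.2 Quadrature at Unobserved Levels

The sorted samples of one bidder can be represented as $K(t_1)\ge\dots\ge K(t_N)$, where $t_1<\dots<t_N$ are uniform order statistics. Set $t_0=0$ and $t_{N+1}=1$. Whatever the distribution, the spacings $u_j=t_j-t_{j-1}$ have the law $\mathrm{Dir}(1,\dots,1)$.

Snell and Griffiths (2025) bound an expected loss by a rectangle rule with the weights $u_j$, after appending one worst-case observation. They note that conformal risk control replaces each weight by its mean $1/(N+1)$. They then tune a control parameter using a quantile of the random bound.

### 2.3 Summary and Prospectus

We will see that the empirical Myerson auction makes the same replacement of weights by their means. Two things change in our setting. The integrand is fitted to the data, so we must guard against all monotone integrands at once. There are also $n$ integrals, coupled through competition for the goods.

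## 3. Decision-theoretic Formulation

We consider one decision rule for each price cap $h\ge0$. Fix a bidder and drop her index. Let $\hat D$ put mass $1/(N+1)$ on each of her samples and on one extra observation at zero. Write $\hat q(v)=\hat D([v,\infty))$, and set $q(\infty)=\hat q(\infty)=0$.

For a cost $c\ge0$, the best empirical profit is
$$\Pi(c)=\max_{0\le p\le h}(p-c)_+\,\hat q(p).$$
Let $\hat p(c)$ be the largest maximizer if $\Pi(c)>0$, and $\infty$ otherwise. The *score* of a bid $v$ is
$$\psi(v)=\inf\{c\ge0:\hat p(c)>v\}.$$
This is the positive part of the ironed virtual value of the capped empirical distribution.

The auction $\hat M_h$ maximizes $\sum_i\psi_i(v_i)x_i$ over those $x\in\mathcal X$ that serve no bidder of score zero. It breaks ties by a fixed order on $\mathcal X$ and charges threshold prices. If $h$ is at least the largest sample, this is the ordinary empirical Myerson auction, since the extra observation only rescales $\Pi$.

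**Proposition 3.1.** *The auction $\hat M_h$ is truthful, and $0\le\psi(v)\le\min(v,h)$. Every half-line $A$ with price $p\le h$ satisfies*
$$\int_A\psi\,d\hat D\ge p\,\hat D(A).$$
*Equality holds if $A$ is a winning set of $\hat M_h$.*

All proofs are in Appendix B.

## 4. Our Approach

Section 4.1 expresses the seller's error as a quadrature error. Section 4.2 bounds it in terms of the levels alone, and Section 4.3 controls that bound through the spacings. Section 4.4 uses the result to choose the cap. Section 4.5 sharpens it for light tails.

### 4.1 Reformulation as Quadrature

Let $W(z)=\max_{x\in\mathcal X}\sum_iz_ix_i$. Define
$$S_i(A)=\int_A\psi_i\,dD_i,\qquad \Phi_h=E\,W(\psi_1(v_1),\dots,\psi_n(v_n)),$$
where the samples are held fixed and $v_i\sim D_i$. Let $\hat\Phi_h$ be the same expectation under the product of the $\hat D_i$. The seller can compute $\hat\Phi_h$ from the data.

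Since $\hat M_h$ maximizes the total score, the winning sets of every auction satisfy
$$\sum_iE\,S_i(A_i(v_{-i}))\le\Phi_h,\quad\text{with equality for }\hat M_h.\tag{2}$$
In view of (1), it is enough to compare $S_i$ with $R_i$, one bidder at a time.

For an atomless distribution and $A=[K(t_j),\infty)$, we have
$$S(A)=\sum_{l\le j}u_l\,\psi(K(t_l)).$$
This is a rectangle rule with Dirichlet weights. Proposition 3.1 concerns the same sum with each weight replaced by its mean.

### 4.2 Elimination of the Value Distributions

A nonnegative monotone integrand is a mixture of step functions, so its worst case is decided by partial sums of the spacings. For a relative tolerance $\lambda\in(0,1]$, define
$$\Delta(\lambda)=\max_{0\le j\le N}\max\Big\{\frac j{N+1}-(1+\lambda)t_j,\ \ (1-\lambda)t_{j+1}-\frac j{N+1}\Big\}\ge0 .$$
Let $\Delta_i(\lambda)$ be this quantity for bidder $i$, and put $\Delta^+=\sum_i\Delta_i(\lambda)$.

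**Theorem 4.1.** *Let $\theta=(1-\lambda)/(1+\lambda)$. For all value distributions, all realizations of the levels and all $h\ge0$,*
$$\mathrm{Rev}(\hat M_h)\ge\theta^2\,\mathrm{OPT}_h-4h\Delta^+,\tag{3}$$
$$\mathrm{Rev}(\hat M_h)\ge\theta^2\,\hat\Phi_h-3h\Delta^+,\qquad \hat\Phi_h\ge\theta^2\,\mathrm{OPT}_h-3h\Delta^+.\tag{4}$$

### 4.3 Random Quantile Spacings

The law of $\Delta^+$ depends only on $n$, $N$ and $\lambda$. Its quantiles can be simulated or bounded as follows.

**Lemma 4.2.** *For $\lambda\in(0,1]$, we have $E\exp(\lambda N\Delta(\lambda)/2)\le e^2$. Consequently, with probability at least $1-\delta$,*
$$\Delta^+\le b_\delta:=\frac{4n+2L}{\lambda N}.$$

**Corollary 4.3.** *Suppose all values lie in $[0,H]$. With probability at least $1-\delta$, the empirical Myerson auction has regret at most*
$$16\sqrt{H\cdot\mathrm{OPT}\cdot(n+L)/N}.$$

### 4.4 Calibrating the Cap

Theorem 4.1 holds for all caps at once, so we may choose the cap from the data. Define
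$$\mathrm{LB}(h)=\theta^2\hat\Phi_h-3hb_\delta ,$$
and let $\hat h$ maximize it over $\{0\}\cup\{2^j:j\in\mathbb Z\}$.

**Theorem 4.4.** *For arbitrary value distributions, with probability at least $1-\delta$,*
$$\mathrm{Rev}(\hat M_{\hat h})\ \ge\ \mathrm{LB}(\hat h)\ \ge\ \sup_{h>0}\big\{(1-8\lambda)\mathrm{OPT}_h-12hb_\delta\big\}.$$

The seller therefore obtains an observable revenue guarantee together with the auction. For regular bidders, a moderate cap loses little.

**Proposition 4.5.** *If all bidders are regular, $\epsilon\le1/2$ and $h=\mathrm{OPT}/\epsilon>0$, then $\mathrm{OPT}_h\ge(1-4\epsilon)\mathrm{OPT}$.*

### 4.5 Light Tails

Theorem 4.1 charges each error at the full price. In fact errors scale with the markup of the price over the score. For an MHR bidder who wins with probability about $1/n$, that markup is only of order $1/\log n$ times the price.

To use this, record the maximum value in each sample profile, and let $w$ be the $\lceil3N/8\rceil$-th largest of these maxima.

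**Theorem 4.6.** *There are universal constants $c_0,C>0$ with the following property. Consider a single item and $n\ge2$ MHR bidders. Suppose $\delta\le c_0$, $\epsilon\le c_0/\log^3(4n)$ and*
$$N\ge\Big(\frac n{\log^2n}+L\Big)\epsilon^{-2}.$$
*With $h=2w\log_2(1/\epsilon)$, the auction $\hat M_h$ has regret at most $C\epsilon\,\mathrm{OPT}$ with probability at least $1-\delta$.*

## 5. Sample Complexity

We now combine these bounds with matching lower bounds.

**Theorem 5.1.** *There is a universal $c_0>0$ such that, for $n\ge2$ and $\epsilon,\delta\le c_0$, the sample complexity is as follows. All implied constants are universal.*

1. *For values in $[0,1]$ it is $\Theta(k(n+L)/\epsilon^2)$. The upper bound holds in every downward-closed environment of rank $k$. The lower bound holds for $k$ identical units, $k\le n/2$.*
2. *For values in $[1,H]$ with $H\ge2$, it is $\Theta(H(n+L)/\epsilon^2)$.*
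3. *For regular values it is $\Theta((n+L)/\epsilon^3)$.*
4. *For a single item, MHR values and $\epsilon\le c_0/\log^3(4n)$, it is $\Theta((n/\log^2n+L)/\epsilon^2)$.*

*In parts 2 and 3, the upper bound holds in every downward-closed environment and the lower bound holds for a single item.*

## 6. Discussion

The logarithms disappear for two reasons. First, the tolerance for each bidder is a straight line in the quantile level, so there is no union bound over levels. The slopes cost a fraction of the revenue, however many bidders there are. Second, the intercepts $\Delta_i$ stay random. A few bidders may be estimated badly, and each is charged only for her own error. This is also why $n$ and $\log(1/\delta)$ are added and not multiplied.

Our guarantees are frequentist. They use the sampling law of the spacings and make no claim about the posterior law of the levels given the samples.

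The results have limits. Part 4 of Theorem 5.1 concerns one item and small $\epsilon$, and its lower bound uses integer-valued distributions. It does not determine the rate for the subfamily of atomless MHR distributions. We do not treat environments that are not downward-closed. Finally, running $\hat M_h$ requires linear optimization over $\mathcal X$, and our bounds do not address the cost of computing it or $\hat\Phi_h$.

## 7. Related Work

**Learning Auctions.** Cole and Roughgarden (2014) posed the sample complexity question. Morgenstern and Roughgarden (2015), Devanur et al. (2016) and Gonczarowski and Nisan (2017) improved the bounds, and Guo et al. (2019) reached those in Table 1. Guo et al. (2021) showed that the empirical Myerson auction is optimal up to logarithms for bounded values. Chen et al. (2022) extended the near-optimal bounds from matroids to downward-closed environments through an approximate form of revenue monotonicity. Our comparison through (2) is close in spirit to theirs. For a single buyer, Huang et al. (2018) gave nearly tight bounds, and Jin et al. (2026) recently removed the logarithms for regular and MHR values. To our knowledge, no bounds tight up to constants were known for many bidders.

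Proposition 4.5 is a version of the truncation lemma of Devanur et al. (2016). The MHR tail estimate in Appendix B.6 is of the type proved by Cai and Daskalakis (2011). Our hard instances adapt the construction of Guo et al. (2019). We give the argument in full in order to track $\delta$ and the factor $\log n$.

**Quadrature and Spacings.** The plan of Section 4 comes from Snell and Griffiths (2025). Their Dirichlet average also appears in confidence bounds for a mean (Gaffke, 2005; Learned-Miller & Thomas, 2019), whose validity was proved by Vlassis and Thomas (2026). We do not need that theorem. Crossings of a line by an empirical distribution function are a classical subject (Daniels, 1945; Shorack & Wellner, 1986), and Lemma 4.2 is an elementary estimate of that kind.

## 8. Conclusion

The regret of an empirical auction can be bounded by a function of the bidders' unobserved quantile levels alone. The Dirichlet law of their spacings then determines, up to constants, how many samples are needed for the four standard families of value distributions. The same calculation gives a distribution-free revenue guarantee that the seller can evaluate before running the auction.

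## Impact Statement

This work is theoretical. Its guarantees assume independent bidders and truthful historical samples, and can fail if bidders manipulate the data.

## A. Theoretical Preliminaries

Throughout, $C$ denotes a universal constant that may change from line to line.

### A.1 From Levels to Half-lines

**Lemma A.1.** *For every half-line $A$ and every $\lambda\in(0,1]$,*
$$|\hat D(A)-D(A)|\le\lambda D(A)+\Delta(\lambda).$$

*Proof.* If $0\in A$, both probabilities equal one. Otherwise, let $j$ be the number of samples in $A$, so that $\hat D(A)=j/(N+1)$. The set $\{t:K(t)\in A\}$ is an initial segment of $(0,1)$ of length $D(A)$. Hence $t_j\le D(A)\le t_{j+1}$, and the claim follows from the definition of $\Delta$. ∎

### A.2 Background

The following standard facts are used only for the lower bounds.

**Virtual values** (Myerson, 1981; Elkind, 2007). At a point of density $f$, put $\phi(v)=v-\bar q(v)/f(v)$. For a finitely supported distribution in which $v'$ is the support point after $v$, put $\phi(v)=v-(v'-v)\bar q(v)/\Pr(V=v)$. At an atom at the top of the support, put $\phi(v)=v$. Every truthful, individually rational auction earns at most $E\sum_i\phi_i(v_i)x_i(v)$. Every monotone allocation rule can be priced to earn exactly this amount.

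**Testing** (Tsybakov, 2009, Chapter 2). Any test between $P$ and $Q$ has error probabilities whose sum is at least each of $1-\sqrt{\mathrm{KL}(P\|Q)/2}$ and $\frac12e^{-\mathrm{KL}(P\|Q)}$.

## B. Proofs of the Main Results

### B.1 Proof of Proposition 3.1

The function $\Pi$ is the maximum of zero and finitely many affine functions $c\mapsto(p-c)\hat q(p)$, where $p$ ranges over the capped samples. Among the maximizers, the largest price has the smallest $\hat q$. Thus $\hat p$ is a nondecreasing, right-continuous step function, and $\Pi$ has right derivative $-\hat q(\hat p(c))$. Also $\hat p(c)>c$ and $\Pi(h)=0$. It follows that $\psi(v)\le\min(v,h)$ and
$$\{\psi>c\}=[\hat p(c),\infty),\qquad \Pi(c)=\int_c^h\hat q(\hat p(u))\,du\quad(c\le h).\tag{5}$$

Raising a winner's score adds the same amount to every allocation that serves her and leaves the others unchanged. She therefore remains a winner, and the auction is truthful. Since $\psi$ takes finitely many values and a score of zero never wins, every winning set has the form $\{\psi>c'\}$ with $c'\ge0$.

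Let $A$ have price $p\le h$, and put $c=\psi(p)\le p$. On $A$ we have $\psi\ge c$. For $u\ge c$ we have $\hat p(u)>p$. By Fubini's theorem, any probability measure $\mu$ satisfies
$$\int_A\psi\,d\mu=c\,\mu(A)+\int_c^h\mu([\hat p(u),\infty))\,du.\tag{6}$$
For $\mu=\hat D$, the right side is $c\hat D(A)+\Pi(c)$. This is at least $p\hat D(A)$, because $\Pi(c)\ge(p-c)\hat q(p)$.

If $A=[\hat p(c'),\infty)$, then $\hat p$ equals $p$ on $[c',c)$. Continuity of $\Pi$ gives $\Pi(c)=(p-c)\hat q(p)$, so equality holds. ∎

### B.2 Proof of Theorem 4.1

We first record a comparison lemma.

**Lemma B.1.** *Let $Z$ and $Z'$ be random vectors in $[0,h]^n$, each with independent coordinates. Suppose $\Pr(Z_i>u)\ge\theta\Pr(Z_i'>u)-\Delta_i$ for all $i$ and all $u\ge0$, where $\theta\in[0,1]$ and $\Delta_i\ge0$. Then*
$$EW(Z)\ge\theta\,EW(Z')-h\sum_i\Delta_i.$$

*Proof.* Let $Y_i=B_iZ_i'$, where the $B_i$ are independent Bernoulli($\theta$) variables. Convexity and homogeneity of $W$ give $EW(Y)\ge\theta EW(Z')$.

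Couple each $Y_i$ with $Z_i$ through their quantile functions, independently over $i$. Then
$$E(Y_i-Z_i)_+=\int_0^h\big(\Pr(Y_i>u)-\Pr(Z_i>u)\big)_+du\le h\Delta_i.$$
Finally, $W(Z)\ge W(Y)-\sum_i(Y_i-Z_i)_+$. ∎

Now fix a bidder and a half-line $A$ of price $p\le h$. Each set $A\cap\{\psi>u\}$ is a half-line. Apply Lemma A.1 to these sets and integrate over $u\in[0,h]$. Apply it also to $A$ itself. This gives
$$\Big|\int_A\psi\,d\hat D-S(A)\Big|\le\lambda S(A)+h\Delta,\qquad |p\hat D(A)-R(A)|\le\lambda R(A)+h\Delta.$$
By Proposition 3.1, $S(A)\ge\theta R(A)-2h\Delta$. If $A$ is a winning set of $\hat M_h$, the equality case also gives $R(A)\ge\theta S(A)-2h\Delta$. Both inequalities are trivial for $A=\emptyset$.

Apply the first inequality to the winning sets of any auction with prices at most $h$, and the second to those of $\hat M_h$. Take expectations and sum over bidders. By (1) and (2),
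$$\Phi_h\ge\theta\,\mathrm{OPT}_h-2h\Delta^+,\qquad \mathrm{Rev}(\hat M_h)\ge\theta\,\Phi_h-2h\Delta^+.\tag{7}$$
These imply (3).

By Lemma A.1, the scores under $D_i$ and under $\hat D_i$ satisfy the hypothesis of Lemma B.1 in both directions. Hence
$$\Phi_h\ge\theta\hat\Phi_h-h\Delta^+,\qquad\hat\Phi_h\ge\theta\Phi_h-h\Delta^+.$$
Combining these with (7) proves (4). ∎

### B.3 Proofs of Lemma 4.2 and Corollary 4.3

For $y\in\mathbb R^{N+1}$, define
$$X(y)=\max_{0\le j\le N+1}\sum_{l\le j}\big(1-(1+\lambda)y_l\big),\qquad X'(y)=\max_{0\le j\le N+1}\sum_{l\le j}\big((1-\lambda)y_l-1\big).$$
Both functions are convex. At $y=(N+1)u$, we have $(N+1)\Delta\le\max\{X(y),1+X'(y)\}$.

Write $u_l=Y_l/\sum_mY_m$ with independent standard exponentials $Y_l$. The sum is independent of $u$, so $E[Y\mid u]=(N+1)u$. Jensen's inequality gives
$$Ee^{\lambda N\Delta/2}\le Ee^{\lambda X(Y)/2}+e^{1/2}\,Ee^{\lambda X'(Y)/2}.$$
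For $\lambda\in(0,1]$,
$$Ee^{\lambda(1-(1+\lambda)Y_1)}=\frac{e^\lambda}{1+\lambda+\lambda^2}\le1,\qquad Ee^{\lambda((1-\lambda)Y_1-1)}=\frac{e^{-\lambda}}{1-\lambda+\lambda^2}\le1.$$
By the maximal inequality for nonnegative supermartingales, each of $X(Y)$ and $X'(Y)$ exceeds $x\ge0$ with probability at most $e^{-\lambda x}$. Therefore
$$Ee^{\lambda N\Delta/2}\le2+2e^{1/2}<e^2.$$
The $\Delta_i$ are independent, so Markov's inequality gives $\lambda N\Delta^+/2\le2n+L$ with probability at least $1-\delta$. This proves the lemma.

For the corollary, we may assume $\mathrm{OPT}>0$. Use (3) with $h=H$, together with $\theta^2\ge1-4\lambda$. The regret is at most
$$4\lambda\,\mathrm{OPT}+\frac{16H(n+L)}{\lambda N}.$$
Take $\lambda=2\sqrt{H(n+L)/(N\,\mathrm{OPT})}$. If this exceeds one, the claimed bound exceeds $\mathrm{OPT}$ and is trivial. ∎

### B.4 Proof of Theorem 4.4

A maximizer exists, because $\hat\Phi_h$ is bounded and is at most $nh$. On the event $\Delta^+\le b_\delta$, (4) gives, for every $h$,
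$$\mathrm{Rev}(\hat M_h)\ge\mathrm{LB}(h)\ge\theta^4\mathrm{OPT}_h-6hb_\delta .$$
Now use $\theta^4\ge1-8\lambda$ and round an arbitrary $h>0$ up to a power of two. ∎

### B.5 Proof of Proposition 4.5

Let $s=\sum_iq_i(h)$. Offering the price $h$ to the bidders in turn shows that $\mathrm{OPT}\ge h(1-e^{-s})$. Hence $s\le-\log(1-\epsilon)\le2\epsilon$.

We claim that every half-line $A$ satisfies
$$R_i(A\cup[h,\infty))\ge(1-s)R_i(A).\tag{8}$$
This is clear unless $A$ has price $p>h$ and probability $t>0$. In that case $t\le q_i(h)<1$ and $p\le K_i(t)$. For $t'\in(q_i(h),1)$, concavity and nonnegativity of the revenue curve give
$$ht'\ge t'K_i(t')\ge(1-t')\,tK_i(t)\ge(1-t')R_i(A).$$
Letting $t'$ decrease to $q_i(h)$ proves (8).

Given an auction $M$ with winning sets $A_i$, define $M'$ as follows. If another bidder bids at least $h$, the winning set of $i$ is empty. Otherwise it is $A_i\cup[h,\infty)$. If nobody bids at least $h$, the allocation is that of $M$. Otherwise there is at most one winner. So $M'$ is feasible, and its prices are at most $h$.

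Conditionally on $v_j$, the restriction of $M$ to the other bidders is a truthful auction, and earns at most $\mathrm{OPT}$. A union bound over $j$ and (8) now give
$$\mathrm{Rev}(M')\ge(1-s)\big(\mathrm{Rev}(M)-s\,\mathrm{OPT}\big).$$
Taking the supremum over $M$ yields $\mathrm{OPT}_h\ge(1-s)^2\mathrm{OPT}\ge(1-4\epsilon)\mathrm{OPT}$. ∎

### B.6 Proof of Theorem 4.6

We first locate the scale of the values. We then prove a refined bound for one bidder, and finally sum over bidders.

**The scale.** By Hoeffding's inequality, with probability at least $1-2e^{-N/32}\ge1-\delta/4$,
$$\Pr(\max_iv_i>w)\le\tfrac12,\qquad \Pr(\max_iv_i\ge w)\ge\tfrac14.$$
Here the probabilities are over a fresh profile. Assume this event from now on. Then $\mathrm{OPT}\ge w/4$. The numbers $\pi_i=\bar q_i(w)$ satisfy $\pi_i\le1/2$ and $\sum_i\pi_i\le1$.

For a given bidder, let $w'$ be the largest grid point at most $w$. Then $\Lambda(w')=\Lambda(w)\ge\log2$. Convexity gives $\bar q_i(jw')\le\pi_i^j$ for integers $j\ge1$, so
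$$q_i(v)\le4\pi_i2^{-v/w}\qquad(v>w).\tag{9}$$
With $h=2w\log_2(1/\epsilon)$, it follows that
$$\sum_i\sup_{v\ge h}vq_i(v)\le4h2^{-h/w}\le8\epsilon w.\tag{10}$$

**One bidder.** Define
$$\Delta^0=\Delta(1/2),\qquad \bar\Delta(\lambda)=\sum_{j\ge0:\,2^j\lambda\le1}\Delta(2^j\lambda).$$

**Lemma B.2.** *Let $p\in(0,h]$ be a grid point, $A=[p,\infty)$ and $\lambda\in(0,1]$. Suppose that either $\ell=\log2$, or $\log2\le\ell\le\min\{\Lambda(p),\Lambda(w)\}$ with $\ell$ finite. Put $\gamma=w/\ell$ and*
$$\mathcal E=C\gamma\big(\lambda q(p)+\bar\Delta(\lambda)\big)+Ch\Delta^0.$$
*Then $S(A)\ge R(A)-\mathcal E$. If $A$ is a winning set of $\hat M_h$, then also $S(A)\le R(A)+\mathcal E$.*

*Proof.* Let $c=\psi(p)$ and $d=p-c$. Put $\xi(v)=\sup_{v'\ge v}|\hat q(v')-q(v')|$. By Lemma A.1, $\xi(v)\le\lambda'q(v)+\Delta(\lambda')$ for every $\lambda'\in(0,1]$.

By (5) and (6),
$$S(A)-R(A)=\big[\Pi(c)-d\,\hat q(p)\big]+d\,(\hat q-q)(p)+\int_c^h(q-\hat q)(\hat p(u))\,du.$$
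The bracket is nonnegative, and it vanishes for winning sets. In the integral, $\hat p(u)\ge\max(p,u)$. It therefore suffices to show that
$$2d\,\xi(p)+\int_p^h\xi(u)\,du\le\mathcal E.\tag{11}$$

*Step 1: decay around $p$.* We claim that
$$q(p+x)\le4e^{-x/\gamma}q(p)\qquad(x\ge0),\tag{12}$$
and that, if $\Lambda(p)\ge\ell$,
$$q(p-x)\ge e^{x/\gamma}\bar q(p)\qquad(0\le x\le p/2).\tag{13}$$

Suppose first that $\Lambda(p)<\ell$. Then $\ell=\log2$, $p<w$ and $q(p)>1/2$. By (9), $q(v)\le2\cdot2^{-v/w}$ for every $v$, and (12) follows.

Suppose next that $\Lambda(p)\ge\ell$. The ratio $\Lambda(v)/v$ is nondecreasing on the grid. We have $\Lambda(p)/p\ge1/\gamma$, directly if $p\le w$ and by comparison with $w'$ otherwise. By convexity, grid points $a<b$ with $b\ge p$ satisfy
$$\bar q(b)\le e^{-(b-a)/\gamma}\bar q(a).$$
On the continuous grid, take $a=p$ and $b\uparrow p+x$ for (12), and take $(a,b)=(p-x,p)$ for (13). On the integer grid, take $(a,b)=(p-1,\,p-1+\lceil x\rceil)$ and $(a,b)=(p-1-\lfloor x\rfloor,\,p)$, respectively.

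*Step 2: the markup.* If $d\le48\gamma$, then $d\,\xi(p)\le48\gamma(\lambda q(p)+\Delta(\lambda))$.

Suppose instead that $d>48\gamma$. Then $p>w$, so (13) applies. The price $p'=p-d/2$ satisfies $q(p')\ge20\bar q(p)$, and
$$\Pi(c)\ge\tfrac d2\hat q(p')\ge\tfrac d4q(p')-\tfrac h2\Delta^0.$$
On the other hand, either $\Pi(c)=0$, or $\Pi(c)$ is attained at $v=\hat p(c)\in(p,h]$. By (12), $(v-p)q(v)\le2\gamma q(p)$. In both cases,
$$\Pi(c)\le\tfrac32d\,\bar q(p)+3\gamma q(p)+h\Delta^0\le\tfrac d8q(p')+3\gamma q(p)+h\Delta^0.$$
Comparing the two bounds and using $q(p)\le q(p')$ gives $dq(p)\le24\gamma q(p)+12h\Delta^0$. As $d>48\gamma$, we obtain $dq(p)\le24h\Delta^0$. Therefore
$$d\,\xi(p)\le d\big(q(p)/2+\Delta^0\big)\le13h\Delta^0.$$

*Step 3: the integral.* Split $[p,h]$ into consecutive blocks $j=0,1,\dots$ of length at most $\gamma\log4$, with block $j$ starting at $p+j\gamma\log4$. By (12), $q\le4^{1-j}q(p)$ on block $j$.

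If $2^j\lambda\le1$, then $\xi\le2^{2-j}\lambda q(p)+\Delta(2^j\lambda)$ on this block. Otherwise $\xi\le q/2+\Delta^0\le2^{2-j}\lambda q(p)+\Delta^0$. Summing over blocks gives
$$\int_p^h\xi\le\gamma\log4\,\big(8\lambda q(p)+\bar\Delta(\lambda)\big)+h\Delta^0.$$
Steps 2 and 3 prove (11). ∎

**Summing over bidders.** Let $\ell_n=\frac12\log(4n)$. Call a grid price $p$ *rare* for bidder $i$ if $\max\{\bar q_i(p),\pi_i\}\le1/(2\sqrt n)$, and *common* otherwise. Apply Lemma B.2 with $(\ell,\lambda)=(\ell_n,\epsilon\ell_n)$ at rare prices, and with $(\ell,\lambda)=(\log2,\epsilon)$ at common prices.

Consider any deterministic truthful auction. Each winning set of positive probability agrees almost surely with some $[p,\infty)$, where $p$ is a grid point at least as large as its price. Prices $p=0$ earn nothing, and the total revenue from prices $p>h$ is bounded by (10). The lemma covers the remaining prices.

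For $\hat M_h$, each price is either a sample value, to which the lemma applies, or $h$ itself. In the latter case $S\le R$, because $\psi\le h$.

In any single-item auction, the winning probabilities sum to at most one. Let $\alpha_i\in[0,1]$ be the probability that bidder $i$ faces a common price. By Markov's inequality, $\sum_i\alpha_i\le2\sqrt n\,(1+\sum_i\pi_i)\le4\sqrt n$.

Combining (1), (2), (10) and the lemma, we obtain
$$\mathrm{OPT}-\mathrm{Rev}(\hat M_h)\le Cw\Big[\epsilon+\frac1{\ell_n}\sum_i\bar\Delta_i(\epsilon\ell_n)+\sup_\alpha\sum_i\alpha_i\bar\Delta_i(\epsilon)+\log\frac1\epsilon\sum_i\Delta_i^0\Big].\tag{14}$$
The supremum is over $\alpha\in[0,1]^n$ with $\sum_i\alpha_i\le4\sqrt n$.

**The random terms.** We have
$$\frac{\lambda N\bar\Delta(\lambda)}4=\sum_j2^{-j-1}\cdot\frac{2^j\lambda N\Delta(2^j\lambda)}2 .$$
The weights sum to at most one, so Lemma 4.2 and convexity give $Ee^{\lambda N\bar\Delta(\lambda)/4}\le e^2$. By independence, each of the following bounds fails with probability at most $\delta/4$:
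$$\sum_i\bar\Delta_i(\epsilon\ell_n)\le\frac{C(n+L)}{\epsilon\ell_nN},\qquad \sum_i\Delta_i^0\le\frac{C(n+L)}N.$$

For the supremum, put $Z_i=\epsilon N\bar\Delta_i(\epsilon)/4$. Every admissible $\alpha$ satisfies
$$\sum_i\alpha_iZ_i\le4\sqrt n\log n+\sum_i(Z_i-\log n)_+.$$
Since $Ee^{(Z_i-\log n)_+}\le1+e^2/n$, the last sum is at most $e^2+\log(4/\delta)$, except with probability $\delta/4$.

Using $\sqrt n\log n\le Cn/\log^2n$, the bracket in (14) is thus at most
$$C\Big[\epsilon+\frac{n/\log^2n+L}{\epsilon N}+\frac{(n+L)\log(1/\epsilon)}N\Big].$$
By the assumption on $N$, the second term is at most $\epsilon$ and the third is at most $C\epsilon^2\log(1/\epsilon)\log^2(4n)$. The latter is at most $C\epsilon$, because $\epsilon\le\log^{-3}(4n)$. Since $w\le4\,\mathrm{OPT}$, the theorem follows. ∎

### B.7 Proof of Theorem 5.1

**Upper bounds.** Parts 1 and 2 follow from Corollary 4.3, using $\mathrm{OPT}\le k$ and $\mathrm{OPT}\ge1$, respectively.

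For part 3, apply Theorem 4.4 with $\lambda=\epsilon$ and compare with $h=\mathrm{OPT}/\epsilon$. By Proposition 4.5, the regret is at most
$$\Big(12\epsilon+\frac{48(n+L)}{\epsilon^2N}\Big)\mathrm{OPT}.$$
Part 4 is Theorem 4.6. In the last two cases, rescale $\epsilon$ by a constant.

**Lower bounds.** Consider an auction of $k$ units. There are $k$ *default* bidders of constant value $a\ge0$ and $m$ *uncertain* bidders. Any remaining bidders have constant values at most $a$. Uncertain bidder $i$ has distribution $D^{\tau_i}$, where $\tau_i=\pm1$.

**Lemma B.3.** *Let $B$ be a half-line and $I\subseteq B$. Suppose that distributions $D^{-1},D^0,D^1$ and numbers $\pi,\eta,g>0$ satisfy the following.*

1. *The three distributions agree off $B$ and give $B$ mass $\pi\le k/(2m)$. Moreover, $D^0(I)\ge\pi/2$, and $|dD^{\pm1}/dD^0-1|\le4\eta$ on $B$.*
2. *For $\tau=\pm1$, the function $\max(\phi^\tau,a)$ is nondecreasing, $\phi^\tau\le a$ off $B$, and $\tau(\phi^\tau-a)\ge\eta g$ on $I$.*

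*There is a universal $c_1>0$ with the following property. If $\eta\le c_1/k$, $\delta\le c_1$ and*
$$N\le c_1\frac{m+L}{m\pi\eta^2},$$
*then every learner has regret at least $m\pi\eta g/64$, with probability greater than $\delta$, for some choice of signs.*

*Proof.* By condition 2, virtual surplus is maximized pointwise by a monotone rule. The regret of an auction is therefore at least its expected shortfall in virtual surplus.

Let $F$ be the event that at most $k$ uncertain bidders have values in $B$. On $F$, the maximum virtual surplus is $ka+\sum_i(\phi_i-a)_+$, where the sum is over uncertain bidders. An allocation $x$ obtains at most $ka+\sum_i(\phi_i-a)x_i$. With $b_i=\mathbb 1\{\tau_i=1\}$, the shortfall on $F$ is thus at least
$$\eta g\sum_{i:v_i\in I}|x_i-b_i|.$$

Let $\Pr_0$ and $E_0$ refer to all uncertain bidders having law $D^0$. On $F$, the true law of the profile has density at least $(1-4\eta)^k\ge1/2$ with respect to $\Pr_0$. By Markov's inequality, $\Pr_0(v_i\in I,F)\ge\pi/4$. Put $y_i=E_0[x_i\mid v_i\in I,F]$, which depends only on the learned auction. Then
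$$\text{regret}\ge\frac{m\pi\eta g}8\,\rho,\qquad\text{where }\rho=\frac1m\sum_i|y_i-b_i|\in[0,1].$$
Condition 1 also gives $\mathrm{KL}(D^1\|D^{-1})\le C\pi\eta^2$.

Suppose $m\ge L$. Flipping one sign changes the law of the samples by a divergence of at most $CN\pi\eta^2\le1/2$, if $c_1$ is small. The first testing bound gives $E\rho\ge1/4$ under uniformly random signs. For some choice of signs, therefore, $\Pr(\rho\ge1/8)\ge1/8>\delta$.

Suppose $m<L$, and compare the two constant sign vectors. The divergence is at most $CNm\pi\eta^2\le L/2$. Apply the second testing bound to the test that compares $m^{-1}\sum_iy_i$ with $1/2$. For one of the two vectors, $\Pr(\rho\ge1/2)\ge\sqrt\delta/4>\delta$. ∎

For parts 1, 2 and 4, let $D^\tau$ put mass $\pi(1+\tau\eta)/2$ at $a+g$ and mass $\pi(1-\tau\eta)/2$ at $a+2g$. The remaining mass lies at values at most $a$. Take $B=[a+g,\infty)$ and $I=\{a+g\}$. Then
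$$\phi^\tau(a+g)=a+\frac{2\tau\eta g}{1+\tau\eta},\qquad\phi^\tau(a+2g)=a+2g,$$
so the conditions of the lemma hold whenever $\pi\le k/(2m)$.

*Part 1.* Take $m=n-k$, $a=0$, $g=1/2$ and $\pi=k/(2m)$. The regret in the lemma is of order $k\eta$. Choosing $\eta=C\epsilon/k$ gives $N=\Omega(k(n+L)/\epsilon^2)$.

*Part 2.* Take $k=1$, $m=n-1$, $a=1$, $g=(H-1)/2$ and $\pi=1/(2mH)$, with the remaining mass at $1$. Then $\mathrm{OPT}\le3/2$ and the regret is of order $\eta$. Choosing $\eta=C\epsilon$ gives $N=\Omega(H(n+L)/\epsilon^2)$.

*Part 4.* Take $k=g=1$. Let $a$ be the least integer with $\pi:=(2/3)^a\le1/(2m)$, and put $\bar q(j)=(2/3)^j$ for $j=0,\dots,a$. The successive hazard rates are
$$\tfrac13,\ \dots,\ \tfrac13,\ \tfrac{1+\tau\eta}2,\ 1,$$
so the distribution is MHR. So is a point mass at a positive integer.

Here $m\pi>1/3$ and $\mathrm{OPT}\le a+2\le C\log(2m)$. Choosing $\eta=C\epsilon\log(2m)$ gives
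$$N=\Omega\Big(\frac{m+L}{\epsilon^2\log^2(2m)}\Big).$$
The two choices $m=n-1$ and $m=1$ yield the two terms of the bound.

*Part 3.* Take $k=1$, $m=n-1$, $a=1$, $g=1/\eta$ and $\pi=\eta/m$. Put $\beta=\pi g/(1-\pi)$, and define
$$q^\tau(v)=\frac\beta{\beta+v}\quad(0\le v\le g),\qquad q^\tau(v)=\pi\,\frac{g-1-\tau}{v-1-\tau}\quad(g\le v\le2g).$$
The remaining mass is an atom at $2g$. The virtual value is $-\beta$ below $g$, is $1+\tau$ on $I=[g,2g)$, and is $2g$ at the atom. The distribution is therefore regular, and condition 2 holds with $B=[g,\infty)$.

We have $D^0(I)=\pi g/(2g-1)\ge\pi/2$. The likelihood ratios on $I$ and at the atom are, respectively,
$$\frac{g-1-\tau}{g-1}\Big(\frac{v-1}{v-1-\tau}\Big)^2\qquad\text{and}\qquad\frac{g-1-\tau}{g-1}\cdot\frac{2g-1}{2g-1-\tau}.$$
Both lie within $4\eta$ of one when $\eta$ is small, so condition 1 holds.

Finally, $\mathrm{OPT}\le1+2gm\pi=3$, and the regret in the lemma is of order $\eta$. Choosing $\eta=C\epsilon$ gives $N=\Omega((n+L)/\epsilon^3)$. ∎
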